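\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}
\usepackage{cite}

\newcommand{\eq}{\triangleq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}[1]{1_{\{#1\}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{A Short Proof of Stochastic Stability for Event-triggered Anytime Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the stability theorem of Quevedo, Gupta, Ma and Y\"uksel for
event-triggered anytime control. The plant is non-linear and disturbance-free,
packet dropouts and processor availability are i.i.d., and one Lyapunov function
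bounds both the closed-loop decay and the open-loop growth. We compare the input
buffer, along each sample path, with a buffer that ignores the trigger. Under
the original stability condition, the moment bound then follows by taking the
expectation of a single inequality. One constant in the original statement needs
correction: if the open-loop growth factor $\alpha$ exceeds one, then the
additive term must be multiplied by $\alpha$. Examples show that the uncorrected
bound is false and that no smaller factor works in general. The same comparison
also gives a bound at deterministic times.
\end{abstract}

\section{Introduction}
Embedded controllers often share their network and their processor with other
tasks. A measurement may be lost on its way to the controller, and one which
arrives may find no processor time to act on it. Control over erasure
channels~\cite{schsin07}, event-triggered sampling~\cite{tabuad07} and anytime
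algorithms~\cite{bhabal04,quegup13} each address a part of this problem.

The algorithm of Quevedo and Gupta~\cite{quegup13} spends spare processor time
on future plant inputs and keeps them in a buffer. Quevedo, Gupta, Ma and
Y\"uksel~\cite{source} combined it with a lossy link and a sensor that is silent
while the state lies in a given ball. Their main result, \cite[Thm.~3]{source},
bounds the state over each cycle between two instants at which the buffer is
empty, provided that a number $\Omega$ is less than one. The difficulty is that
the trigger makes the length of a cycle depend on the state. The proof
in~\cite{source} establishes a Markov property for the sampled state, conditions
on how and when each cycle ends, and then draws on a drift theorem
of~\cite{meyn89} and on two arguments from~\cite{quegup11}.

The closest later work is that of Dang, Ling and Quevedo~\cite{dang18}. They
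recover the condition $\Omega<1$, with a bound indexed by time rather than by
cycle, from a Markov jump model of the stacked past states. Their method also
covers several control laws. It requires mode-dependent Lyapunov weights and a
lemma on Schur stability of block matrices. For loops without a trigger, the
cycle lengths do not depend on the state, and direct cycle arguments appear
in~\cite[Sec.~V]{quemagup14} and~\cite[Lemma~3]{liu20}.

In this note we show that the trigger costs only one more observation. A cycle
either ends inside the ball, where the Lyapunov function is bounded, or it ends
exactly when a buffer without a trigger would have run empty. The latter time is
independent of the past. For a disturbance-free plant with i.i.d.\ resources and
a common Lyapunov function (Assumptions~\ref{ass:lyap} and~\ref{ass:iid}), this
proves the cycle bound under $\Omega<1$ in a few lines (Theorem~\ref{thm:main}).
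We need no Markov property of the plant state, no conditioning on the trigger,
no drift theorem and no auxiliary Lyapunov weights. The division into cycles,
the estimate within a cycle and the distinction between the two ways in which a
cycle can end are taken from~\cite{source}. Driving two processes by the same
random inputs is the standard device of coupling~\cite{lindvall92}.

The inequality printed in~\cite[Thm.~3]{source} cannot be proved verbatim,
because it is false in general when the open-loop growth factor $\alpha$ exceeds
one. We prove it with the additive term multiplied by $\max\{1,\alpha\}$, under
the same hypotheses and with a smaller transient term.
Section~\ref{sec:examples} shows that this correction is necessary. All
references to~\cite{source} are to its arXiv text.

\paragraph*{Notation}
Let $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. The Euclidean norm is $|\cdot|$,
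and $1_A$ is the indicator of the event $A$. The class $\mathscr{K}_\infty$
consists of the continuous, strictly increasing, unbounded functions on
$[0,\infty)$ that vanish at zero. All maps are Borel measurable. We set
$\inf\emptyset=\infty$ and, for $\rho\in[0,1)$, $\rho^0=1$ and $\rho^\infty=0$.

\section{Event-driven Control over a Lossy Link}
The plant is
\begin{equation}\label{eq:plant}
  x(k+1)=f(x(k),u(k)),\quad k\in\N_0,
\end{equation}
with $x(k)\in\R^n$ and $u(k)\in\U\subseteq\R^p$, where $0\in\U$. For a fixed
$d\geq0$, the sensor sends $x(k)$ if and only if $x(k)$ lies outside
$\B_d\eq\{x\colon|x|<d\}$. The following two assumptions collect
Assumptions~1--4 of~\cite{source}.

\begin{assumption}[Lyapunov bounds]\label{ass:lyap}
There are $V\colon\R^n\to[0,\infty)$, $\kappa\colon\R^n\to\U$,
$\varphi_1,\varphi_2\in\mathscr{K}_\infty$, $\rho\in[0,1)$ and $\alpha\geq\rho$
such that
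\begin{equation}\label{eq:lyap}
\begin{aligned}
  \varphi_1(|x|)\leq V(x)&\leq\varphi_2(|x|), &&\forall x\in\R^n,\\
  V(f(x,0))&\leq\alpha V(x), &&\forall x\in\R^n,\\
  V(f(x,\kappa(x)))&\leq\rho V(x), &&\forall x\notin\B_d.
\end{aligned}
\end{equation}
The initial state satisfies $m_0\eq\E\{\varphi_2(|x(0)|)\}<\infty$.
\end{assumption}

\begin{assumption}[Channel and processor]\label{ass:iid}
The channel outcome and the processor availability are i.i.d.\ over time and
independent of $x(0)$. A transmitted packet arrives with probability $q$. Given
that it arrives, the processor can compute exactly $j$ inputs with probability
$p_j$, $j\in\{0,\dots,\Lambda\}$, where $\Lambda\in\N$ is the buffer size.
\end{assumption}

Let $M(k)$ be the number of inputs that would be computed at time $k$ if the
sensor transmitted. By Assumption~\ref{ass:iid}, $M(1),M(2),\dots$ are i.i.d.\
and independent of $x(0)$, with
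\begin{equation*}
  \Prob\{M(k)=0\}=r\eq1-q+p_0q,\qquad
  \Prob\{M(k)=j\}=\theta_j\eq qp_j,\quad 1\leq j\leq\Lambda.
\end{equation*}
If the model specifies this number only when the sensor transmits, one draws
$M(k)$ independently from the same law at the other instants. This does not
affect the closed loop.

\section{The Anytime Algorithm}
Algorithm~A$_1$ of~\cite{source} updates the buffer at time $k$ in one of three
ways.
\begin{enumerate}
\item If $x(k)\in\B_d$, the buffer is cleared.
\item If $x(k)\notin\B_d$ and $M(k)\geq1$, its contents are replaced by
$\kappa(\chi_1),\dots,\kappa(\chi_{M(k)})$, where $\chi_1=x(k)$ and
$\chi_{j+1}=f(\chi_j,\kappa(\chi_j))$.
\item If $x(k)\notin\B_d$ and $M(k)=0$, its first entry, if any, is discarded.
\end{enumerate}
The input $u(k)$ is the first entry of the updated buffer, or zero if the buffer
is empty. Let $\lambda(k)$ be the number of entries. As in~\cite{source}, we
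start from $\lambda(0)=0$. For $k\in\N$,
\begin{equation}\label{eq:lambda}
  \lambda(k)=
  \begin{cases}
    0, &x(k)\in\B_d,\\
    F(\lambda(k-1),M(k)), &x(k)\notin\B_d,
  \end{cases}
  \qquad
  F(\ell,m)\eq
  \begin{cases}
    m, &m\geq1,\\
    \max\{\ell-1,0\}, &m=0.
  \end{cases}
\end{equation}
Since~\eqref{eq:plant} has no disturbance, the predictions $\chi_j$ equal the
true states for as long as the stored sequence is in use. Hence
\begin{equation}\label{eq:input}
  \lambda(k)=0\;\Rightarrow\;u(k)=0,\qquad
  \lambda(k)\geq1\;\Rightarrow\;x(k)\notin\B_d\text{ and }u(k)=\kappa(x(k)).
\end{equation}

\section{Stochastic Stability - Setting and Constants}
Put $k_0=0$, $k_{i+1}=\inf\{k>k_i\colon\lambda(k)=0\}$ and
$\Delta_i=k_{i+1}-k_i$. \emph{Cycle $i$} is the set of instants
$k_i\leq k<k_{i+1}$. If $k_i=\infty$, then the cycle is empty, and all
quantities evaluated at $k_i$ or over the cycle are taken to be zero. Define
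\begin{equation}\label{eq:Omega}
  D\eq\varphi_2(d),\qquad C\eq\frac{1+\alpha-\rho}{1-\rho},\qquad
  \Omega\eq\alpha r\big(1+\rho\,\theta^T(I-\rho G)^{-1}e_1\big).
\end{equation}
Here $\theta=[\theta_1\;\dots\;\theta_\Lambda]^T$, $e_1=[1\;0\;\dots\;0]^T$, and
$G$ is the substochastic $\Lambda\times\Lambda$ matrix with entries
$g_{\ell j}=\theta_j+r\ind{j=\ell-1}$. Note that $V\leq D$ on $\B_d$.

Theorem~3 of~\cite{source} asserts that, if $\Omega<1$, then
\begin{equation}\label{eq:printed}
  \max_{k_i\leq k<k_{i+1}}\E\{\varphi_1(|x(k)|)\}
  \leq C\,\Omega^i m_0+\frac{D}{1-\Omega},\quad\forall i\in\N.
\end{equation}
Two points of interpretation arise. First, the range of $k$ is random. We will
bound the expectation of the maximum, which dominates
$\max_\ell\E\{\varphi_1(|x(k_i+\ell)|)\ind{\ell<\Delta_i}\}$, and we treat
deterministic $k$ in Theorem~\ref{thm:fixed}. Second, \cite{source} introduces
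$\Omega$ through a conditional distribution of $\Delta_i$ and then evaluates it
as~\eqref{eq:Omega}. The two numbers can differ. We work with~\eqref{eq:Omega},
and Lemma~\ref{lem:cond} shows that this covers the conditional definition too.

\section{Stability with the Anytime Algorithm}
For each $s\in\N_0$, consider a \emph{free buffer} that is empty at time $s$ and
ignores the trigger:
\begin{equation*}
  \mu_s(0)=0,\qquad \mu_s(\ell)=F\big(\mu_s(\ell-1),M(s+\ell)\big),\qquad
  \tau_s\eq\inf\{\ell\in\N\colon\mu_s(\ell)=0\}.
\end{equation*}
The time $\tau_s$ is a function of $M(s+1),M(s+2),\dots$ alone. The free buffer
moves from $0$ to $j\geq1$ with probability $\theta_j$, and from $\ell\geq1$ to
$j\geq1$ with probability $g_{\ell j}$. It moves to $0$ only from $0$ or $1$,
and then with probability $r$. Thus $\pi_j\eq\Prob\{\tau_s=j\}$ is given by
$\pi_1=r$ and $\pi_j=r\,\theta^TG^{j-2}e_1$ for $j\geq2$. Summing the geometric
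series yields
\begin{equation}\label{eq:mean}
  \E\{\alpha\rho^{\tau_s-1}\}=\sum_{j\in\N}\alpha\rho^{j-1}\pi_j=\Omega.
\end{equation}

\begin{lem}[One cycle]\label{lem:cycle}
Let Assumption~\ref{ass:lyap} hold. On any sample path, let $s=k_i<\infty$ and
$t=k_{i+1}$. Then
\begin{equation}\label{eq:within}
  V(x(k))\leq\alpha\rho^{k-s-1}V(x(s))\quad\text{for all integers $k$ with }s<k\leq t.
\end{equation}
If $t<\infty$, then $x(t)\in\B_d$ or $t=s+\tau_s$.
\end{lem}
\begin{IEEEproof}
By~\eqref{eq:input} and~\eqref{eq:lyap}, the step from time $s$ multiplies $V$
by at most $\alpha$, and each later step of the cycle by at most $\rho$. This
is~\eqref{eq:within}. If $x(t)\notin\B_d$, then by~\eqref{eq:input} none of
$x(s+1),\dots,x(t)$ lies in $\B_d$. Up to time $t$, the true and the free buffer
therefore obey the same recursion, so $\tau_s=t-s$.
\end{IEEEproof}

\begin{thm}[Stability with Algorithm A$_1$]\label{thm:main}
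Let Assumptions~\ref{ass:lyap} and~\ref{ass:iid} hold, and let $\Omega<1$. Then,
for all $i\in\N_0$,
\begin{align}
  \E\{V(x(k_i))\}&\leq B_i\eq\Omega^im_0+\frac{D}{1-\Omega}<\infty,
  \label{eq:sampled}\\
  \E\Big\{\max_{k_i\leq k<k_{i+1}}\varphi_1(|x(k)|)\Big\}
  &\leq\max\{1,\alpha\}\,B_i,\label{eq:max}\\
  \E\Big\{\sum_{k_i\leq k<k_{i+1}}\varphi_1(|x(k)|)\Big\}
  &\leq C\,B_i.\label{eq:sum}
\end{align}
\end{thm}
\begin{IEEEproof}
Write $X_i=V(x(k_i))$. Since $V\leq D$ on $\B_d$, Lemma~\ref{lem:cycle} gives,
on every sample path,
\begin{equation}\label{eq:key}
  X_{i+1}\leq D+\sum_{s\in\N_0}\alpha\rho^{\tau_s-1}\,V(x(s))\ind{k_i=s}.
\end{equation}
The factor $V(x(s))\ind{k_i=s}$ is a function of $x(0),M(1),\dots,M(s)$, so it
is independent of $\tau_s$. All terms are non-negative. Taking expectations and
using~\eqref{eq:mean}, we obtain
\begin{equation*}
  \E\{X_{i+1}\}\leq D+\Omega\,\E\{X_i\}.
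\end{equation*}
With $\E\{X_0\}\leq m_0$, induction gives~\eqref{eq:sampled}.
By~\eqref{eq:within}, the successive values of $\varphi_1(|x(k)|)$ in cycle $i$
are at most $X_i,\alpha X_i,\alpha\rho X_i,\alpha\rho^2X_i,\dots$. The largest
of these is $\max\{1,\alpha\}X_i$ and their sum is $CX_i$, which
proves~\eqref{eq:max} and~\eqref{eq:sum}.
\end{IEEEproof}

Since $\max\{1,\alpha\}\leq C$, Theorem~\ref{thm:main} gives~\eqref{eq:printed}
as printed whenever $\alpha\leq1$ or $d=0$, and at $k=k_i$ in all cases. In
general it gives~\eqref{eq:printed} with $D$ replaced by $\max\{1,\alpha\}D$.
The discrepancy arises where~\cite{source} passes from the instant $k_i$ to the
whole cycle and applies the growth factor to the transient term only.

This completes the proof of the main result. The remainder of the section deals
with the two points of interpretation. Read literally, the definition
in~\cite[Thm.~3]{source} is
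\begin{equation*}
  \Omega_i\eq\alpha\sum_{j\in\N}\rho^{j-1}\Prob\{\Delta_i=j\,|\,A_i\},\qquad
  A_i\eq\{k_{i+1}<\infty,\;x(k_{i+1})\notin\B_d\}.
\end{equation*}
This number may depend on $i$, on the plant and on the law of $x(0)$.

\begin{lem}[Conditional definition]\label{lem:cond}
Let Assumptions~\ref{ass:lyap} and~\ref{ass:iid} hold. If $\Prob\{A_i\}>0$, then
$\Omega\leq\Omega_i$. Hence, if $\Omega_i<1$ for some $i$, then
Theorem~\ref{thm:main} applies, and its bounds remain valid with this
$\Omega_i$ in place of $\Omega$.
\end{lem}
\begin{IEEEproof}
Condition on $k_i<\infty$ and put $\tau=\tau_{k_i}$. Let $y_1=f(x(k_i),0)$,
$y_{\ell+1}=f(y_\ell,\kappa(y_\ell))$ and
$\sigma=\inf\{\ell\in\N\colon y_\ell\in\B_d\}$. By~\eqref{eq:lambda}
and~\eqref{eq:input}, $\Delta_i=\min\{\tau,\sigma\}$ and $A_i=\{\tau<\sigma\}$.
Splitting on the value of $k_i$, as in~\eqref{eq:key}, shows that $\tau$ has the
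law of $\tau_0$ and is independent of $x(k_i)$, hence of $\sigma$. As
$\rho^{\tau-1}$ is non-increasing in $\tau$,
\begin{equation*}
  \E\{\rho^{\tau-1}\ind{\tau<m}\}\geq\E\{\rho^{\tau-1}\}\,\Prob\{\tau<m\},
  \quad\forall m\in\N\cup\{\infty\}.
\end{equation*}
Average over $m$ with the law of $\sigma$ and multiply by
$\alpha/\Prob\{\tau<\sigma\}$ to get $\Omega_i\geq\Omega$. The last claim holds
because the bounds are non-decreasing in $\Omega\in[0,1)$.
\end{IEEEproof}

Lemma~\ref{lem:cycle} also yields a bound at deterministic times, of the type
obtained in~\cite[Cor.~3]{dang18}. The final step is the classical exponential
weighting of a defective renewal equation; see~\cite[Ch.~XI]{feller71}.

\begin{thm}[Deterministic times]\label{thm:fixed}
Under the hypotheses of Theorem~\ref{thm:main}, there is $\xi\in(\rho,1)$ such
that
\begin{equation*}
  \E\{\varphi_1(|x(k)|)\}\leq\Big(1+\frac{\alpha}{\xi-\rho}\Big)\xi^km_0
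  +\frac{CD}{1-\Omega},\quad\forall k\in\N_0.
\end{equation*}
\end{thm}
\begin{IEEEproof}
Let $a_j=\alpha\rho^{j-1}\pi_j$. The series $\sum_ja_j\xi^{-j}$ is continuous
for $\xi>\rho$ and equals $\Omega<1$ at $\xi=1$. Choose $\xi\in(\rho,1)$ for
which it is at most one. Put $Z_k=V(x(k))\ind{\lambda(k)=0}$. Applying
Lemma~\ref{lem:cycle} to the last instant $s<k$ with $\lambda(s)=0$ gives
\begin{equation*}
  Z_k\leq D+\sum_{j=1}^k\alpha\rho^{j-1}\ind{\tau_{k-j}=j}Z_{k-j},\qquad
  V(x(k))\leq Z_k+\sum_{j=1}^k\alpha\rho^{j-1}Z_{k-j},
\end{equation*}
for $k\in\N$. Since $\tau_s$ is independent of $Z_s$, the first inequality
implies $\E\{Z_k\}\leq D+\sum_{j=1}^ka_j\E\{Z_{k-j}\}$. Starting from
$Z_0=V(x(0))$, induction gives $\E\{Z_k\}\leq\xi^km_0+D/(1-\Omega)$. Insert this
into the expectation of the second inequality and sum the two geometric series.
\end{IEEEproof}

\section{Examples}\label{sec:examples}
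Both examples have a scalar plant, $\U=\R$, $q=1$ and $d=D=1$. The first has a
deterministic state trajectory, so its conclusion does not depend on how the
left side of~\eqref{eq:printed} is read.

\begin{example}[The factor $\alpha$ is needed]\label{ex:sharp}
Fix $\alpha>1$ and $\rho=1/\alpha$. Let $f(x,u)=\alpha x+u$,
$\kappa(x)=(\rho-\alpha)x$, $V(x)=|x|$ and $\varphi_1(s)=\varphi_2(s)=s$. Take
$\Lambda=2$, $p_0=0$ and $p_1=p_2=1/2$. Then both assumptions hold and
$r=\Omega=0$. From $x(0)=c\in(1/\alpha,1)$, the state runs through
$c,\alpha c,c,\alpha c,\dots$, and $k_i=2i$. For every $i\in\N$, the left side
of~\eqref{eq:printed} is $\alpha c>1$, whereas the right side is $1$. Letting
$c\uparrow1$ shows that the factor $\alpha$ on the additive term cannot be
replaced by any smaller number.
\end{example}

In Example~\ref{ex:sharp} the events $A_i$ have probability zero. The next
example shows that~\eqref{eq:printed} also fails when $r>0$ and $\Omega$ is
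replaced by the conditional quantity $\Omega_i$.

\begin{example}[The conditional definition does not help]
Let $\varepsilon=2^{-L}$ with $L\in\N$, and take
$V(x)=\max\{x,-\varepsilon x\}$, $\varphi_1(s)=\varepsilon s$ and
$\varphi_2(s)=s$. Let
\begin{equation*}
  f(x,u)=h(x)+u,\qquad\kappa(x)=\frac{x}{2}-h(x),\qquad
  h(x)=
  \begin{cases}
    0, &x\leq0,\\
    2x, &0<x<1/2,\\
    -4x/\varepsilon, &x\geq1/2.
  \end{cases}
\end{equation*}
Then~\eqref{eq:lyap} holds with $\rho=1/2$ and $\alpha=4$, so $C=9$. With
$\Lambda=1$ and $p_0=1/31$, we have $\Omega=1/4$. Let
$x(0)=\frac34\,2^{-J}$, where $J$ takes every value in $\N_0$ with positive
probability and $\Prob\{J=3\}=9/10$.

The state doubles inside $\B_d$ until $x(J)=3/4$, so $k_J=J$. It then jumps to
$-3/\varepsilon$ and is halved at each step until cycle $J$ ends. One step later
it is zero, and it stays there. Consequently $A_i=\{J=i,\;\tau_i\leq L+2\}$, and
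\begin{equation*}
  \Omega_i=4\,\E\{2^{1-\tau_0}\,|\,\tau_0\leq L+2\},\quad\forall i\in\N_0.
\end{equation*}
This value does not depend on $i$ and tends to $1/4$ as $L\to\infty$. Fix $L$
such that it is at most $1/3$. For $i=3$, the right side of~\eqref{eq:printed},
with either $\Omega$ or $\Omega_i$, is then at most
$9\cdot3^{-3}\cdot\frac34+\frac32=\frac74$. However, on the event
$\{J=3,\,M(4)=1\}$, which has probability $27/31$, the instant $4=k_3+1$ belongs
to cycle $3$ and $\varphi_1(|x(4)|)=3$. This event alone contributes
$81/31>7/4$ to the left side.
\end{example}

\section{Conclusions}
For a disturbance-free plant with i.i.d.\ resources and a common Lyapunov
function, stability of event-triggered anytime control under $\Omega<1$ reduces
to the sample-path inequality~\eqref{eq:key} and one use of independence. The
trigger enters only through the additive constant $D$, which explains why the
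stability condition does not involve the radius $d$. The resulting cycle bound
is that of~\cite{source}, with a smaller transient term and a necessary
correction to the additive term. We have not considered disturbances, several
control laws, or the stationarity results of~\cite{source}.

\begin{thebibliography}{11}

\bibitem{schsin07}
L.~Schenato, B.~Sinopoli, M.~Franceschetti, K.~Poolla, and S.~S. Sastry,
``Foundations of control and estimation over lossy networks,'' \emph{Proc.
IEEE}, vol.~95, pp.~163--187, 2007.

\bibitem{tabuad07}
P.~Tabuada, ``Event-triggered real-time scheduling of stabilizing control
tasks,'' \emph{IEEE Trans. Automat. Contr.}, vol.~52, pp.~1680--1685, 2007.

\bibitem{bhabal04}
R.~Bhattacharya and G.~J. Balas, ``Anytime control algorithms: Model reduction
approach,'' \emph{AIAA J. Guidance, Control and Dynamics}, vol.~27,
pp.~767--776, 2004.

\bibitem{quegup13}
D.~E. Quevedo and V.~Gupta, ``Sequence-based anytime control,'' \emph{IEEE
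Trans. Automat. Contr.}, vol.~58, pp.~377--390, 2013.

\bibitem{source}
D.~E. Quevedo, V.~Gupta, W.-J. Ma, and S.~Y\"uksel, ``Stochastic stability of
event-triggered anytime control,'' arXiv:1312.2390, 2013.

\bibitem{meyn89}
S.~P. Meyn, ``Ergodic theorems for discrete time stochastic systems using a
stochastic Lyapunov function,'' \emph{SIAM J. Control Optim.}, vol.~27,
pp.~1409--1439, 1989.

\bibitem{quegup11}
D.~E. Quevedo and V.~Gupta, ``Stability of sequence-based anytime control with
Markovian processor availability,'' in \emph{Proc. Austr. Contr. Conf.}, 2011.

\bibitem{dang18}
T.~V. Dang, K.~V. Ling, and D.~E. Quevedo, ``Stability analysis of
event-triggered anytime control with multiple control laws,'' arXiv:1804.07876,
2018.

\bibitem{quemagup14}
D.~E. Quevedo, W.-J. Ma, and V.~Gupta, ``Anytime control using input sequences
with Markovian processor availability,'' arXiv:1405.0751, 2014.

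\bibitem{liu20}
W.~Liu, D.~E. Quevedo, Y.~Li, and B.~Vucetic, ``Anytime control under practical
communication model,'' arXiv:2012.00962, 2020.

\bibitem{lindvall92}
T.~Lindvall, \emph{Lectures on the Coupling Method}. Wiley, 1992.

\bibitem{feller71}
W.~Feller, \emph{An Introduction to Probability Theory and Its Applications},
vol.~II, 2nd~ed. Wiley, 1971.

\end{thebibliography}
\end{document}
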